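# A short proof of the performance guarantees for Approximate Dynamic Programming in continuous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantees of Beuchat, Georghiou and Lygeros for the Linear Programming approach to Approximate Dynamic Programming in continuous spaces. Their Lyapunov-based *fitting error guarantee* is shown to follow from one observation: every function lying between two suitable downward shifts of the optimal value function satisfies the iterated Bellman inequality. The proof gives the same constant under the same assumptions, with no contraction property and no estimate of a Bellman residual. It also covers Q-functions once a maximum is moved inside an expectation in the definition of the Lyapunov constant. An example shows that the Q-function statement is false without this correction. We also give a short derivation of the *online performance guarantee*.

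## I. Introduction

In 1985, Schweitzer and Seidmann [2] suggested approximating the value function of a stochastic control problem by solving a Linear Program (LP) over the span of a few basis functions. For finite spaces, de Farias and Van Roy [3] bounded both the cost of the resulting greedy policy and the fitting error, the latter in terms of a Lyapunov function. Wang, O'Donoghue and Boyd [4] enlarged the feasible set by iterating the Bellman inequality and obtained an infinity norm bound. Beuchat, Georghiou and Lygeros [1] then extended the online performance and Lyapunov-based bounds to continuous spaces, iterated operators and Q-functions.

Our main subject is the Lyapunov-based bound [1, Theorem 4.7], which contains the fitting error bounds of [3] and [4]. Its proof in [1] takes four lemmas. Like the other proofs known to us, it first estimates how badly a good approximation violates the Bellman inequality, and then how much of that violation a downward shift repairs. We compare the shifted function directly with the optimal value function, so the violation never has to be estimated. The paper contains the following:

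- A proof of the Lyapunov-based bound that consists of a one-step implication and a chain of three inequalities, namely (11) and (12) in Appendix C.
- A counterexample to the Q-function version [1, Theorem 4.8] as printed, and a corrected version with the same short proof.
- A derivation of both online performance bounds without the adjoint operators on measures used in [1]. This part adapts a standard telescoping argument [6], [7].

**Table I.** Correspondence with the results of [1].

| Bound | Formulation | In [1] | Here | Statement |
|---|---|---|---|---|
| Online performance | Q-function | Theorem 4.1 | Theorem 4.1 | unchanged |
| Online performance | Value function | Theorem 4.2 | Theorem 4.2 | unchanged |
| **Lyapunov-based** | **Value function** | **Theorem 4.7** | **Theorem 4.4** | **unchanged** |
| Lyapunov-based | Q-function | Theorem 4.8 | Theorem 4.5 | corrected |

Sections II and III fix the setting. Section IV states the bounds and compares the proof with earlier ones, and Section V gives two examples. The proofs of the bounds are in the appendices and use no result of [1].

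*Notation:* Inequalities between functions hold point-wise. For a measure $c$ and a positive function $W$, we write $\|f\|_{1,c}=\int|f|\,\mathrm dc$ and $\|f\|_{\infty,1/W}=\sup|f|/W$. We set $Q|_\pi(x)=Q(x,\pi(x))$ and $0\cdot\infty=0$.

## II. Dynamic Programming (DP) Formulation

### A. Problem Formulation and Assumptions

The setting is that of [1]. States and inputs lie in Borel sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal U\subseteq\mathbb R^{n_u}$. The dynamics are $x_{t+1}=g(x_t,u_t,\xi_t)$, with $g$ Borel and the $\xi_t$ independent and identically distributed. We abbreviate $x^+=g(x,u,\xi)$. Given a stage cost $l\ge0$ and a discount factor $\gamma\in[0,1)$, a measurable policy $\pi:\mathcal X\to\mathcal U$ has cost

$$V_\pi(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,l(x_t,\pi(x_t))\,\Big|\,x_0=x\Big],$$

and $V^*=\inf_\pi V_\pi\ge0$.

The standing assumptions are that $l$ is lower semicontinuous and inf-compact in $u$, that the transition kernel is strongly continuous, and that some policy has finite cost from every state [5, Assumptions 4.2.1, 4.2.2].

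### B. Bellman Equation and Operator

Define the monotone operators

$$\mathcal TV(x)=\inf_{u\in\mathcal U}\big\{l(x,u)+\gamma\,\mathbb E[V(x^+)]\big\},\qquad FQ(x,u)=l(x,u)+\gamma\,\mathbb E\Big[\inf_{v\in\mathcal U}Q(x^+,v)\Big],$$

and let $Q^*(x,u)=l(x,u)+\gamma\,\mathbb E[V^*(x^+)]$. As in [1], the expectations in the iterates of these operators are taken to exist, possibly with infinite values.

We use the standing assumptions only through the basic theorem of discounted DP [5, Theorem 4.2.3]. It states that $V^*$ is finite and Borel, and that for some measurable policy $\pi^*$,

$$V^*=\mathcal TV^*=V_{\pi^*}.\tag{1}$$

In particular, $V^*=\inf_uQ^*(\cdot,u)=Q^*|_{\pi^*}$ and $FQ^*=Q^*$.

## III. Approximate Dynamic Programming (ADP)

### A. The Approximate LP

Let $c$ be a finite non-zero measure on $\mathcal X$ or on $\mathcal X\times\mathcal U$, according to the formulation. Let $\hat{\mathcal F}(\mathcal X)$ and $\hat{\mathcal F}(\mathcal X\times\mathcal U)$ be linear spaces of real-valued, Borel, $c$-integrable functions. Each element is required to satisfy, for some constant $C$,

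$$|V|\le C(1+V^*),\qquad\text{respectively}\qquad|Q|\le C(1+Q^*).\tag{2}$$

This holds in [1], which works with functions bounded relative to $1+\inf_ul$ and $1+l$ (see [5, §6.3]), because $\inf_ul\le V^*$ and $l\le Q^*$.

For an integer $M\ge1$, the approximate programs are

$$\max_{V\in\hat{\mathcal F}(\mathcal X)}\ \int V\,\mathrm dc\quad\text{s.t.}\quad V\le\mathcal T^MV,\tag{3}$$

$$\max_{Q\in\hat{\mathcal F}(\mathcal X\times\mathcal U)}\ \int Q\,\mathrm dc\quad\text{s.t.}\quad Q\le F^MQ.\tag{4}$$

The earlier proofs, like ours, rely on the following classical fact. Appendix A proves it for completeness.

**Lemma 3.1.** *Every feasible point of (3) satisfies $V\le V^*$, and every feasible point of (4) satisfies $Q\le Q^*$.*

### B. Iterated Greedy Policy

For an integer $D\ge0$, a $D$-iterated greedy policy for $\hat Q$ or for $\hat V$ is a measurable policy satisfying, respectively,

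$$\hat\pi(x)\in\arg\min_{u\in\mathcal U}\ F^D\hat Q(x,u),\tag{5}$$

$$\hat\pi(x)\in\arg\min_{u\in\mathcal U}\ \big\{l(x,u)+\gamma\,\mathbb E[\mathcal T^D\hat V(x^+)]\big\}.\tag{6}$$

## IV. Performance Bounds for ADP

### A. Online Performance Bound

Let $x_0$ have law $\nu$ and let the system run under $\hat\pi$. The expected state frequency is the measure $\tilde\mu(B)=\sum_{t\ge0}\gamma^t\,\mathbb P[x_t\in B]$.

**Theorem 4.1** ([1, Theorem 4.1]). *If $\hat Q\le Q^*$ and $\hat\pi$ satisfies (5), then*

$$\|V_{\hat\pi}-V^*\|_{1,\nu}\le\frac1{1-\gamma}\,\Big\|\,Q^*|_{\hat\pi}-(F^D\hat Q)|_{\hat\pi}\Big\|_{1,(1-\gamma)\tilde\mu}.$$

**Theorem 4.2** ([1, Theorem 4.2]). *If $\hat V\le V^*$ and $\hat\pi$ satisfies (6), then*

$$\|V_{\hat\pi}-V^*\|_{1,\nu}\le\frac1{1-\gamma}\,\big\|V^*-\mathcal T^D\hat V\big\|_{1,(1-\gamma)\tilde\mu}.$$

Appendix B proves both theorems from a one-sided form of the performance difference identity of Kakade and Langford [6]. Hansson and Wahlberg [7, Lemma 1 and Proposition 1] argue similarly for shortest path problems with bounded value functions. Only non-negative terms are summed, so we need not know beforehand that $\hat\pi$ has finite cost or that any function is $\tilde\mu$-integrable.

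### B. Lyapunov-based Bound

For a Borel function $W$ with values in $(0,\infty)$, defined on $\mathcal X$ or on $\mathcal X\times\mathcal U$, put respectively

$$\beta_W=\sup_{x,u}\ \frac{\gamma\,\mathbb E[W(x^+)]}{W(x)},\tag{7}$$

$$\beta_W=\sup_{x,u}\ \frac{\gamma\,\mathbb E[\sup_vW(x^+,v)]}{W(x,u)}.\tag{8}$$

**Definition 4.3.** When $\beta_W<1$, we call $W$ a *Lyapunov function* in case (7) and a *Lyapunov Q-function* in case (8).

The constant (7) is that of [1]. In place of (8), that paper uses $\max_v\mathbb E[W(x^+,v)]$ in the numerator.

**Theorem 4.4** ([1, Theorem 4.7]). *If $\hat V^*$ solves (3) and $W\in\hat{\mathcal F}(\mathcal X)$ is a Lyapunov function, then*

$$\|V^*-\hat V^*\|_{1,c}\le\frac{2\,\|W\|_{1,c}}{1-\beta_W^M}\ \inf_{\hat V\in\hat{\mathcal F}(\mathcal X)}\|V^*-\hat V\|_{\infty,1/W}.$$

**Theorem 4.5** ([1, Theorem 4.8], corrected). *If $\hat Q^*$ solves (4) and $W\in\hat{\mathcal F}(\mathcal X\times\mathcal U)$ is a Lyapunov Q-function, then*

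$$\|Q^*-\hat Q^*\|_{1,c}\le\frac{2\,\|W\|_{1,c}}{1-\beta_W^M}\ \inf_{\hat Q\in\hat{\mathcal F}(\mathcal X\times\mathcal U)}\|Q^*-\hat Q\|_{\infty,1/W}.$$

Appendix C proves both theorems. We make three comments:

- The proof shows that, for $r\ge0$, every function in the band
$$V^*-rW\ \le\ V\ \le\ V^*-\beta_W^M\,rW\tag{9}$$
satisfies $V\le\mathcal T^MV$. An approximation whose error lies within $\pm\epsilon W$ can be shifted into this band as soon as $(1-\beta_W^M)r\ge2\epsilon$. This explains the constant.
- The constant (8) agrees with that of [1] when the dynamics are deterministic, or when a single input maximizes $W(x,\cdot)$ for every $x$. Section V-A shows that a correction is needed in general.
- If the restricted space contains $W\equiv1$ and $c$ is a probability measure, the theorems give the infinity norm bounds [1, Theorems 4.3 and 4.4], with factor $2/(1-\gamma^M)$.

### C. Comparison to Earlier Proofs

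Write $\beta=\beta_W$ and $\epsilon=\|V^*-\hat V\|_{\infty,1/W}$. The proofs in [3], [8, Appendix A] and [1, Appendix E] follow a common plan, as does the proof for constant $W$ in [4]. In its most economical form, the plan has four steps:

1. Bound $|\mathcal T^MV_1-\mathcal T^MV_2|$ for arbitrary $V_1$ and $V_2$. This amounts to a contraction property in the weighted norm.
2. Deduce the residual estimate $\hat V-\mathcal T^M\hat V\le(1+\beta^M)\epsilon W$.
3. Show that $\mathcal T^M(\hat V-sW)\ge\mathcal T^M\hat V-s\beta^MW$, and choose $s$ to cancel the residual.
4. Bound the error of $\hat V-sW$ by the triangle inequality.

The quickest way we know to carry out step 1 is Blackwell's argument from monotonicity and discounting [10]. Its weighted form is applied to approximate LPs in [9, Section V].

Our proof keeps the shifted function, which is due to de Farias and Van Roy [3] and appears with $\beta^M$ in [1]. The implication (11) is Blackwell's discounting inequality, in weighted form, taken on one side of the single function $V^*$. Our contribution is the observation that this alone suffices, through the band (9). Steps 1 and 2 disappear, and steps 3 and 4 merge into the chain (12). We have not found this argument in the literature. Section V-B shows that it still applies in a case where the contraction property fails.

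## V. Examples

### A. The Order of Maximum and Expectation

We show that [1, Theorem 4.8] fails with the Lyapunov constant defined there. Write the state as $x=(y,z)\in[-1,1]\times[0,1]$, let $\mathcal U=[-1,1]$, and take

$$x^+=(\xi,0),\qquad\mathbb P[\xi=1]=\mathbb P[\xi=-1]=\tfrac12,\qquad l=z,\qquad\gamma=\tfrac25,\qquad M=1.$$

The spaces are compact, $l$ is continuous and the transition kernel is constant, so the standing assumptions hold. No cost is incurred after the first step, so $Q^*=z$. Let $c$ be the uniform probability measure on $\mathcal X\times\mathcal U$. For $\eta>0$, let the restricted space be spanned by

$$W=2+yu\qquad\text{and}\qquad\phi=z+\eta y.$$

We have $\min W=1$ and $\mathbb E[W(x^+,v)]=2$ for every $v$, so the constant of [1] equals $4/5$. Also $\|W\|_{1,c}=2$ and $\|Q^*-\phi\|_{\infty,1/W}\le\eta$. The printed theorem therefore asserts that $\|Q^*-\hat Q^*\|_{1,c}\le20\eta$.

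Now let $Q=a\phi-sW$ be feasible for (4). Then

$$FQ=z+\tfrac25\,\mathbb E\Big[\min_{|v|\le1}\,(a\eta\xi-2s-s\xi v)\Big]=z-\tfrac25\,(2s+|s|).$$

Evaluate $Q\le FQ$ at $z=0$, with $y,u\in\{-1,1\}$ chosen so that $ay=|a|$ and $-syu=|s|$. This gives

$$\eta|a|+\tfrac75|s|-\tfrac65s\le0,$$

which forces $a=s=0$. The zero function is feasible, so $\hat Q^*=0$ and $\|Q^*-\hat Q^*\|_{1,c}=1/2$. This contradicts the asserted bound for $\eta<1/40$. Letting $\eta\to0$ shows that enlarging the factor in the bound would not repair it. Definition 4.3 excludes this $W$, since (8) gives $\beta_W=6/5$.

### B. Unbounded Inputs

The proof of Theorem 4.4 uses (11) only for $0\le a\le r$, where $r=2\epsilon/(1-\beta^M)$. Suppose $Q^*$ is finite and $r>0$. The calculation preceding (11) then remains valid in this range under the weaker drift condition

$$\gamma\,\mathbb E[W(x^+)]\le\beta W(x)+\frac{Q^*(x,u)-V^*(x)}r\qquad\text{for all }x,u.$$

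An input may thus violate the Lyapunov condition in proportion to its sub-optimality.

For example, let $\mathcal X=\mathcal U=\mathbb R$ and $x^+=u+\xi$ with $\xi$ standard normal, and take $l=x^2+u^2$ and $\gamma=1/2$. Then $V^*=x^2+1$ and $Q^*-V^*=\frac32u^2$. For $W=2+x^2$ we have $\gamma\,\mathbb E[W(x^+)]=(3+u^2)/2$. Hence the constant (7) is infinite, and $\mathcal T(V^*-aW)\equiv-\infty$ for $a>3$, so $\mathcal T$ is not a contraction on the weighted space. The weaker condition nevertheless holds with $\beta=3/4$ whenever $r\le3$. In that case Appendix C still gives $\|V^*-\hat V^*\|_{1,c}\le r\|W\|_{1,c}$.

## VI. Conclusions

The Lyapunov-based guarantee of [1] holds because a whole band of functions below $V^*$ satisfies the iterated Bellman inequality. The same argument covers Q-functions, provided that the Lyapunov condition lets the next input depend on the next state, as the operator $F$ does.

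## Appendix A: Proof of the Under-estimation Property

*Proof of Lemma 3.1.* Let $V$ be feasible for (3). Run $\pi^*$ from $x_0=x$ and write $l_t=l(x_t,u_t)$. For every positive multiple $n$ of $M$,

$$V(x)\le\mathcal T^nV(x)\le\mathbb E\Big[\sum_{t<n}\gamma^tl_t+C\gamma^n\big(1+V^*(x_n)\big)\Big]\le V^*(x)+C\gamma^n+C\sum_{t\ge n}\gamma^t\,\mathbb E[l_t].$$

The first inequality iterates the constraint. The second replaces each infimum by the input chosen by $\pi^*$ and uses (2). The third uses $V^*=V_{\pi^*}$. The last sum is the tail of a convergent series, so letting $n\to\infty$ gives $V(x)\le V^*(x)$.

For (4), we may assume that $Q^*(x,u)<\infty$. Play $u_0=u$ and then $\pi^*$, which has total expected cost $Q^*(x,u)$. Since $Q^*(x_n,u_n)=V^*(x_n)$ for $n\ge1$, the same display holds with $Q(x,u)$, $F^nQ(x,u)$ and $Q^*(x,u)$ in place of $V(x)$, $\mathcal T^nV(x)$ and $V^*(x)$. ∎

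One may also add a multiple of a Lyapunov function $W$ to the right-hand sides of (2), since this contributes at most a multiple of $\beta_W^nW$ to the display.

## Appendix B: Proof of Online Performance Bound

Let $Pf(x)=\mathbb E[f(g(x,\hat\pi(x),\xi))]$ and $A=Q^*|_{\hat\pi}-V^*\ge0$, so that $l|_{\hat\pi}+\gamma PV^*=V^*+A$. Substituting this identity $n$ times gives, in $[0,\infty]$,

$$\sum_{t<n}\gamma^tP^t\,l|_{\hat\pi}+\gamma^nP^nV^*=V^*+\sum_{t<n}\gamma^tP^tA.$$

Drop the term $\gamma^nP^nV^*\ge0$ and let $n\to\infty$ to get $0\le V_{\hat\pi}-V^*\le\sum_t\gamma^tP^tA$. Integrating with respect to $\nu$,

$$\|V_{\hat\pi}-V^*\|_{1,\nu}\le\int A\,\mathrm d\tilde\mu.\tag{10}$$

*Proof of Theorem 4.1.* By monotonicity, $F^D\hat Q\le Q^*$. Minimizing over $u$ gives $(F^D\hat Q)|_{\hat\pi}\le V^*$. Hence $A\le Q^*|_{\hat\pi}-(F^D\hat Q)|_{\hat\pi}$, and (10) gives the claim. ∎

*Proof of Theorem 4.2.* By monotonicity, $e=V^*-\mathcal T^D\hat V\ge0$. By (6),

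$$l|_{\hat\pi}+\gamma P(V^*-e)=\mathcal T^{D+1}\hat V\le V^*.$$

Hence $A\le\gamma Pe$, which is trivial wherever the right-hand side is infinite. The claim follows from (10), because

$$\int\gamma Pe\,\mathrm d\tilde\mu=\sum_{t\ge1}\gamma^t\,\mathbb E[e(x_t)]\le\int e\,\mathrm d\tilde\mu.\qquad∎$$

## Appendix C: Proof of Lyapunov-based Bound

*Proof of Theorem 4.4.* Write $\beta=\beta_W$. If $a\ge0$ and $V\ge V^*-aW$, then (1) and (7) give, for all $x$ and $u$,

$$l(x,u)+\gamma\,\mathbb E[V(x^+)]\ \ge\ Q^*(x,u)-a\gamma\,\mathbb E[W(x^+)]\ \ge\ V^*(x)-\beta aW(x).$$

Taking the infimum over $u$, we obtain

$$V\ge V^*-aW\quad\Longrightarrow\quad\mathcal TV\ge V^*-\beta aW.\tag{11}$$

Take any $\hat V\in\hat{\mathcal F}(\mathcal X)$ with $\epsilon=\|V^*-\hat V\|_{\infty,1/W}<\infty$. If there is none, the bound is trivial. Put $r=2\epsilon/(1-\beta^M)$ and $\tilde V=\hat V-(r-\epsilon)W\in\hat{\mathcal F}(\mathcal X)$. Then

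$$V^*-rW\ \le\ \tilde V\ \le\ V^*-\beta^MrW\ \le\ \mathcal T^M\tilde V.\tag{12}$$

The first two inequalities restate $|V^*-\hat V|\le\epsilon W$, because $r-2\epsilon=\beta^Mr$. The third follows from the first by $M$ applications of (11).

Thus $\tilde V$ is feasible for (3). By Lemma 3.1, the optimality of $\hat V^*$ and the first inequality of (12),

$$\|V^*-\hat V^*\|_{1,c}=\int(V^*-\hat V^*)\,\mathrm dc\ \le\ \int(V^*-\tilde V)\,\mathrm dc\ \le\ r\,\|W\|_{1,c}.$$

Taking the infimum over $\hat V$ completes the proof. ∎

*Proof of Theorem 4.5.* If $a\ge0$ and $Q\ge Q^*-aW$, then (8) gives

$$FQ(x,u)\ \ge\ l(x,u)+\gamma\,\mathbb E\Big[V^*(x^+)-a\sup_vW(x^+,v)\Big]\ \ge\ Q^*(x,u)-\beta_W\,aW(x,u).$$

This is (11) for $F$ and $Q^*$. The rest of the preceding proof used only (11) and Lemma 3.1, so it applies to (4) unchanged. ∎

## References

[1] P. N. Beuchat, A. Georghiou and J. Lygeros, "Performance guarantees for model-based Approximate Dynamic Programming in continuous spaces," arXiv:1602.07273.

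[2] P. J. Schweitzer and A. Seidmann, "Generalized polynomial approximations in Markovian decision processes," *J. Math. Anal. Appl.*, vol. 110, pp. 568–582, 1985.

[3] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Operations Research*, vol. 51, no. 6, pp. 850–865, 2003.

[4] Y. Wang, B. O'Donoghue and S. Boyd, "Approximate dynamic programming via iterated Bellman inequalities," *Int. J. Robust Nonlinear Control*, vol. 25, no. 10, pp. 1472–1496, 2015.

[5] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. Springer, 1996.

[6] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[7] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965, 2026.

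[8] G. Taylor, C. Geer and D. Piekut, "An analysis of state-relevance weights and sampling distributions on $L_1$-regularized approximate linear programming approximation accuracy," in *Proc. ICML*, 2014. arXiv:1404.4258.

[9] C. Lakshminarayanan, S. Bhatnagar and C. Szepesvári, "A linearly relaxed approximate linear program for Markov decision processes," *IEEE Trans. Automat. Control*, 2018. arXiv:1704.02544.

[10] D. Blackwell, "Discounted dynamic programming," *Ann. Math. Statist.*, vol. 36, no. 1, pp. 226–235, 1965.
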